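# A THREE-INTERVAL PROOF OF THE CONVEX HULL FORMULA FOR UNIVARIATE CONVEX QUADRATIC ON/OFF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the on/off constraint $ax^2+bx+c\le y$, where $a>0$, the variables are bounded in each state, and $y=0$ in the off state. Bestuzheva, Hijazi and Coffrin described its convex hull in the original variables by cutting the parabola at its vertex and applying a theorem on isotone functions to each half. We give a direct proof: apart from the bounds on $y$, their inequalities say that three intervals of the real line have a common point. No earlier convex hull theorem is used. The formula in their preprint contains two misprints, which we correct, and we show by counterexamples that both corrections are needed.

**Key words.** Mixed-Integer Nonlinear Programming, On/Off Constraints, Convex Hull, Fourier–Motzkin Elimination

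**AMS subject classifications.** 90C11, 90C25, 52A15

## 1. Introduction.

We consider a convex quadratic constraint controlled by a binary variable $z$,

$$f(x,y)=ax^2+bx+c-y\le 0\ \text{ if } z=1,\qquad y=0\ \text{ if } z=0,$$

where $a>0$. Each state has its own variable bounds, given by real numbers $x^{l_0}\le x^{u_0}$, $x^{l_1}\le x^{u_1}$ and $y^l\le y^u$. The feasible region is the union of two convex sets,

$$
\begin{aligned}
\Gamma_0&=\{(x,0,0)\mid x^{l_0}\le x\le x^{u_0}\},\\
\Gamma_1&=\{(x,y,1)\mid x^{l_1}\le x\le x^{u_1},\ y^l\le y\le y^u,\ f(x,y)\le 0\}.
\end{aligned}\tag{1}
$$

Such disjunctions occur in relaxations of the Optimal Transmission Switching problem, where $z$ is the status of a power line and $x$ is a phase angle difference. The tightest convex relaxation of (1) is $\operatorname{conv}(\Gamma_0\cup\Gamma_1)$. The goal is to describe this set by inequalities in $x$, $y$ and $z$ alone.

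### 1.1. Related work.

Ceria and Soares [3] represent the convex hull of a union of convex sets using perspective functions and one copy of the variables per set. Günlük and Linderoth [4] remove the copies when the off state is a single point. Hijazi, Bonami, Cornuéjols and Ouorou [5] project them out when the off state is a box and the constraint is isotone, that is, monotone in each coordinate. See [6] for linear constraints and [2] for extensions. Vielma [9] recovers and generalizes these results using gauges, support functions and the Cayley embedding.

The formula for (1), where $f$ is not isotone, is due to Bestuzheva, Hijazi and Coffrin [1, Theorem 4]. Theirs is the only proof of it that we know of. All references to [1] are to the preprint; we have not compared it with the journal version.

The contribution of this note is a shorter proof, built from classical ideas. Viewing a slice of the hull as a weighted sum of the two sets underlies [3, 9]. A coordinate that vanishes in the off state is recovered by dividing by $z$, as in [4]. Eliminating the remaining copies is the strategy of [5]. We observe that in (1) only one scalar remains, so a single step of Fourier–Motzkin elimination [8, Section 12.2] gives the whole formula without any monotonicity.

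Section 2 contains the theorem and its proof. Section 3 explains the two corrections, and Section 4 concludes.

## 2. The Convex Hull.

### 2.1. The perspective of the constraint.

Let

$$\rho=\frac{b}{2a},\qquad \delta=a\rho^2-c,\qquad r=\sqrt{\frac{yz+\delta z^2}{a}}.$$

As usual, an inequality involving $r$ includes the requirement that $r$ be real. Completing the square gives $f(x,y)=a(x+\rho)^2-(y+\delta)$. For $z>0$ we therefore have $z^2f(t/z,y/z)=a(t+\rho z)^2-(yz+\delta z^2)$, so

$$f(t/z,\,y/z)\le 0\iff |t+\rho z|\le r.\tag{2}$$

### 2.2. State-of-the-art proof.

For comparison, the argument in [1] has four stages:

1. Split $\Gamma_1$ at $x=-\rho$ and invert the quadratic on each half.
2. Apply the isotone theorem of [5] to each half, and discard dominated members of the resulting family of inequalities.
3. Identify the union of the two partial hulls with a single system.
4. Conclude from the convexity of that system and a lemma on iterated convex hulls.

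The proof below needs no splitting, no isotone theorem, no union of partial hulls and no convexity check on the final system.

### 2.3. Convex hull from three intervals.

We first record a standard fact (compare [7, Theorem 3.3]), with its proof.

**LEMMA 1.** *A point $p=(x,y,z)$ with $0<z\le1$ lies in $\operatorname{conv}(\Gamma_0\cup\Gamma_1)$ if and only if $p=(1-z)p_0+zp_1$ for some $p_0\in\Gamma_0$ and $p_1\in\Gamma_1$.*

*Proof.* Sufficiency is immediate. Conversely, write $p$ as a convex combination of points of $\Gamma_0\cup\Gamma_1$. The last coordinate shows that the points from $\Gamma_1$ have total weight $z$. Let $p_i$ be the weighted average of the points from $\Gamma_i$, which lies in $\Gamma_i$ by convexity. If $z=1$, take any $p_0\in\Gamma_0$. ∎

The main result follows. The vertex $-\rho$ may lie anywhere, the bounds need not be tight, and $\Gamma_1$ may be empty.

**THEOREM 2** ([1, Theorem 4], with the corrections of Section 3). *Let $a>0$, $x^{l_0}\le x^{u_0}$, $x^{l_1}\le x^{u_1}$ and $y^l\le y^u$, and let $\Gamma_0,\Gamma_1$ be given by (1). Then $\operatorname{conv}(\Gamma_0\cup\Gamma_1)$ is the set of points $(x,y,z)\in\mathbb R^2\times[0,1]$ satisfying*

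$$x-x^{u_0}(1-z)+\rho z\le r,\tag{3a}$$

$$x-x^{l_0}(1-z)+\rho z\ge -r,\tag{3b}$$

$$x^{u_1}z+\rho z\ge -r,\tag{3c}$$

$$x^{l_1}z+\rho z\le r,\tag{3d}$$

$$zx^{l_1}+(1-z)x^{l_0}\le x\le zx^{u_1}+(1-z)x^{u_0},\tag{3e}$$

$$y^lz\le y\le y^uz.\tag{3f}$$

*Proof.* If $z=0$, then $r=0$ and (3) reduces to $y=0$, $x^{l_0}\le x\le x^{u_0}$. This describes $\Gamma_0$, which is the part of the hull with $z=0$.

Let $0<z\le 1$. By Lemma 1, the point $(x,y,z)$ is in the hull exactly when

$$(x,y,z)=(1-z)(x_0,0,0)+z(x_1,y_1,1)$$

for some $(x_0,0,0)\in\Gamma_0$ and $(x_1,y_1,1)\in\Gamma_1$. This forces $y_1=y/z$, and the bounds on $y_1$ become (3f). Put $t=zx_1$, so that $x-t=(1-z)x_0$. The remaining requirements are the bounds on $x_0$, the bounds on $x_1$, and $f(x_1,y_1)\le0$. Using (2) for the last one, they say respectively that $t$ belongs to

$$
\begin{aligned}
I_1&=[\,x-(1-z)x^{u_0},\ x-(1-z)x^{l_0}\,],\\
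I_2&=[\,zx^{l_1},\ zx^{u_1}\,],\\
I_3&=[\,-\rho z-r,\ -\rho z+r\,].
\end{aligned}
$$

Such a $t$ exists if and only if $r$ is real and every left endpoint is at most every right endpoint: for sufficiency, take $t$ to be the largest left endpoint. The two endpoints of each interval are already in order. The comparisons between $I_1$ and $I_3$ are (3a) and (3b), those between $I_2$ and $I_3$ are (3c) and (3d), and those between $I_1$ and $I_2$ are (3e). ∎

## 3. Corrections to the Printed Formula.

Theorem 2 differs from the formula printed in [1] in two respects. Both are algebraic slips, and either one makes the printed statement false.

### 3.1. The constant $\delta$.

The preprint has $\delta=\rho^2-c$, whereas completing the square gives $a\rho^2-c$. The two agree when $a=1$ or $b=0$.

For a counterexample, take $f(x,y)=2x^2+4x-y$ with all three ranges equal to $[-1,1]$. Then $\rho=1$ and $(0,0,1)\in\Gamma_1$. With the printed value $\delta=1$, inequality (3a) at this point reads $1\le\sqrt{1/2}$, so a feasible point is cut off.

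### 3.2. The factor $z$.

In place of (3c) and (3d), the preprint has

$$x^{u_1}+\rho z\ge -r,\qquad x^{l_1}+\rho z\le r.\tag{4}$$

At $z=0$ these read $x^{l_1}\le0\le x^{u_1}$. They therefore exclude all of $\Gamma_0$ whenever $0\notin[x^{l_1},x^{u_1}]$.

The derivation in [1] shows that (3c) and (3d) were intended. The second inequality in (4) is obtained there by multiplying $x^{l_1}+\rho-\sqrt{(y/z+\delta)/a}\le0$ by $z$, and this product is (3d). The first inequality is symmetric. The same factor should be restored in the transmission switching formulation [1, (18)].

These inequalities cannot simply be dropped. Take $f(x,y)=x^2-y$, with $[x^{l_0},x^{u_0}]=[-2,2]$, $[x^{l_1},x^{u_1}]=[1,2]$ and $[y^l,y^u]=[0,4]$. The point $(0,0,\tfrac12)$ satisfies every inequality of (3) except (3d). Reflecting $x$ gives the corresponding example for (3c).

## 4. Conclusion.

For the disjunction (1) with $a>0$, writing a point as a combination of an off point and an on point leaves one free scalar. That scalar must lie in three intervals. Comparing their endpoints, together with the bounds on $y$, yields the corrected formula of Bestuzheva, Hijazi and Coffrin and proves both inclusions at once.
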